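# On the Peak Gain of Lur'e Systems under the Circle Criterion: Nyquist Distance and Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized circle criterion bounds the $L_2$-gain of a SISO Lur'e system by $1/r$, where $r$ is the distance between the inverse Nyquist curve and the disk that bounds the nonlinearity. For a linear loop of order $n$, the Boyd–Doyle inequality then bounds the peak gain by $(2n+1)/r$. We ask whether a similar bound holds for a static, time-invariant nonlinearity with slopes in an interval of half-width $R$. In general it does not. For any fixed $R,r>0$ and all large $n$, a nonlinearity with just two slopes can produce a peak gain of at least $e^{c\sqrt n}/r$, where $c>0$ depends on $R/r$. This effect requires light damping. We prove that the peak gain is at most $Cr^{-1}\sqrt{1+R/r}\,\sum_i\zeta_i^{-1/2}$, where $C$ is an absolute constant and the $\zeta_i$ are the damping ratios of the loop closed with the midpoint slope. The plant may be unstable, and its time constants do not enter. For fixed $R/r$ and damping ratios bounded below, the bound is linear in $n$, which is optimal. It fails if the slope condition is weakened to a sector condition.

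## 1. Introduction

For a stable *Linear Time-Invariant* (LTI) system, the Nyquist diagram says a good deal about amplitudes. Its radius is the $L_2$-gain, and for a system of order $n$ the peak gain is at most $2n+1$ times that radius. This sharp inequality is due to Boyd and Doyle [1]; see [2] for continuous time. It requires no knowledge of the time constants.

For nonlinear loops, *Scaled Relative Graphs* (SRGs) give graphical bounds on the $L_2$-gain [3,4]. Using them, Krebbekx, Tóth and Das [5] showed that a Lur'e system satisfying the circle criterion has $L_2$-gain at most $1/r$, where $r$ is the distance from the inverse Nyquist curve to a disk. Their Duffing example also needs an amplitude bound, which they derive by a separate argument specific to that oscillator. The resulting peak ratio is $1/4$, which is exactly $1/r$. This suggests the question of the present paper: *does the distance $r$ control the peak gain of a Lur'e system, as it does for an LTI system?*

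It is classical that the circle criterion implies $L_\infty$-stability. Exponential weighting proves this [6,7], and there are input-to-state versions [8,9]. The constants from such arguments involve a decay rate of the particular plant, and they deteriorate as its time constants spread apart. The recent amplitude bound of [10] uses SRGs and a Sobolev inequality, but it needs a bound on the derivative of the input. One can also combine the Boyd–Doyle inequality with the $L_\infty$ small-gain theorem. This requires $r>2nR$, where $R$ is the radius of the disk, so it only covers nonlinearities that become weaker as the order grows.

In this paper we treat all $R,r>0$. Throughout, systems are SISO and start at rest, the nonlinearity is static and time-invariant, and the peak gain is non-incremental. The contributions are the following.

- *Sector bounds do not suffice* (Proposition 1). Under a sector condition alone, the peak gain can be exponential in $n$, even with real poles.
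- *Slope bounds do not suffice* (Theorem 2). For the nonlinearity $\max(k_1y,k_2y)$ and any fixed $r$, the peak gain can grow like $e^{c\sqrt n}$, although the incremental $L_2$-gain is at most $1/r$.
- *Slope bounds and damping suffice* (Theorem 3). We bound the peak gain using only $r$, $R$ and the damping ratios. For fixed $R/r$ and damping ratios bounded below, this is the Boyd–Doyle inequality up to a constant factor.

Section 2 fixes the setting, Section 3 contains the negative results, and Section 4 the positive one. Section 5 returns to the Duffing oscillator. Two linear lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notation and Conventions

The imaginary unit is $j$, and $RH_\infty$ is the set of proper, stable, real rational transfer functions. The closed disk with diameter $[k_1,k_2]\subset\mathbb R$ is $D_{[k_1,k_2]}$, and $\operatorname{Nyq}(G)=\{G(j\omega)\mid\omega\in\mathbb R\}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $\langle x\rangle:=\min(x,1/x)$ for $x>0$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is an $L_2$-norm. Signals on $[0,\infty)$ are extended by zero to negative times, and
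$$\Delta_hf(t):=f(t)-f(t-h).$$

### 2.2 Lur'e Systems and the Nyquist Distance

Let $G$ be proper and real rational, with McMillan degree $n\ge1$. Let $\phi:\mathbb R\to\mathbb R$ satisfy $\phi(0)=0$. The Lur'e system $T:d\mapsto y$ and its peak gain are defined by
$$y=G\big(d-\phi(y)\big),\qquad \gamma_\infty(T):=\sup_{0\ne d\in L_\infty}\frac{\|y\|_\infty}{\|d\|_\infty}.$$
As in [5], $\phi\in[k_1,k_2]$ denotes the sector condition $k_1\le\phi(y)/y\le k_2$. The stronger slope condition $\partial\phi\in[k_1,k_2]$ requires all difference quotients of $\phi$ to lie in $[k_1,k_2]$. We take $k_1<k_2$ and set
$$\kappa:=\frac{k_1+k_2}2,\qquad R:=\frac{k_2-k_1}2,\qquad \tilde G:=\frac G{1+\kappa G}.$$

**Definition.** The plant $G$ has *margin* $r>0$ if $\tilde G\in RH_\infty$ and
$$\operatorname{dist}\big(\operatorname{Nyq}(G)^{-1},-D_{[k_1,k_2]}\big)\ge r.$$

Stability of $\tilde G$ expresses the encirclement condition of the circle criterion, so $G$ itself may be unstable. The distance condition is equivalent to $\|\tilde G\|_{H_\infty}\le1/(R+r)$.

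We list the poles of $\tilde G$ with multiplicity, ordered so that $|p_1|\ge\dots\ge|p_n|$. Their decay rates and damping ratios are
$$a_i:=-\operatorname{Re}p_i,\qquad \zeta_i:=a_i/|p_i|\in(0,1].$$

### 2.3 The Normalized Loop

Set
$$\rho:=\frac R{R+r},\qquad\varepsilon:=1-\rho,\qquad H:=(R+r)\tilde G,\qquad\psi(y):=\frac{\phi(y)-\kappa y}{R+r}.$$
After dividing the input by $R+r$, the Lur'e system becomes
$$y=Hu,\qquad u=d-\psi(y),\qquad\|H\|_{H_\infty}\le1.\tag{1}$$
Thus $\gamma_\infty(T)$ equals $\varepsilon/r$ times the peak gain of (1).

The sector condition reads $|\psi(y)|\le\rho|y|$, and the slope condition says that $\psi$ is $\rho$-Lipschitz. In the latter case the contraction principle shows that the loop is well-posed and that $T$ has incremental $L_2$-gain at most $1/r$, in agreement with [5].

Conversely, every strictly proper $H\in RH_\infty$ of norm at most one arises in this way from a strictly proper $G$ of the same degree with margin $r$.

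## 3. Peak Gain from the Nyquist Distance: Two Obstructions

### 3.1 Real Poles

We begin with the all-pass systems with widely separated poles that are extremal in the LTI case [1]. They show what can be hoped for, and why a slope condition is needed.

**Proposition 1.** *Let $k_1<k_2$, $r>0$ and $n\ge2$. Consider the strictly proper plants $G$ of degree $n$ and margin $r$ for which $\tilde G$ has only real poles.*

a. *The supremum of $\gamma_\infty(T)$ over these plants and all $\phi$ with $\partial\phi\in[k_1,k_2]$ is at least $(2n-1)/r$.*

b. *For one of these plants and some Lipschitz $\phi\in[k_1,k_2]$, one has $\gamma_\infty(T)\ge(1+2R/r)^{n-1}/r$.*

*Proof.* Let
$$H(s)=\frac{\lambda^{2n-1}}{s+\lambda^{2n-1}}\prod_{i=1}^{n-1}\frac{\lambda^{2i-1}-s}{\lambda^{2i-1}+s},\qquad s_i=\lambda^{2i}\quad(0\le i<n).$$
Then $H(s_i)\to(-1)^i$ as $\lambda\to\infty$. Fix $K\ge1$, and put $U_{-1}=0$, $U_i=(-K)^i$, $c_i=U_i-U_{i-1}$ and $Y_i=\sum_{l\le i}|c_l|$. The signals
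$$u(t)=\sum_ic_ie^{s_it},\qquad y(t)=\sum_ic_iH(s_i)e^{s_it},\qquad t\le0,$$
satisfy $y=Hu$ and $y(0)=Y_{n-1}+o(1)$.

For large $\lambda$ all coefficients of $y$ are positive, and $|\dot u|\le(1+o(1))\dot y$. Hence $u=F(y)$, where $F(0)=0$ and $F$ has Lipschitz constant at most $1+o(1)$. Extend $F$ by constants outside $[0,y(0)]$.

Since $1\ge e^{s_0t}\ge e^{s_1t}\ge\cdots$, summation by parts shows that $(u,y)$ is within $o(1)$ of the convex hull of $(0,0)$ and the points $(U_i,Y_i)$, uniformly in $t$.

For part a, take $K=1$ and $\psi=-\rho'F$ with $0<\rho'<\rho$. For large $\lambda$, $\psi$ is $\rho$-Lipschitz. The input $d:=u+\psi(y)$ obeys $|d|\le1-\rho'+o(1)$, while $Y_{n-1}=2n-1$. Let $\lambda\to\infty$ and then $\rho'\to\rho$.

For part b, take $K=(1+\rho)/(1-\rho)=1+2R/r$, which gives $|U_i|=\varepsilon+\rho Y_i$. Therefore $|u|\le\varepsilon+\rho y+o(1)$. Let $\psi(y)$ be $-F(y)$ clipped to $[-\rho|y|,\rho|y|]$. Then $|d|\le\varepsilon+o(1)$, while $Y_{n-1}>K^{n-1}$.

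In both cases a trajectory from rest is obtained by setting $u=0$ before time $-\tau$ and recomputing $y=Hu$ and $d=u+\psi(y)$. The changes tend to zero uniformly as $\tau\to\infty$. ∎

### 3.2 Resonant Poles

One might now expect a slope condition to restore a polynomial bound. The next theorem rules this out, however small $R/r$ is.

**Theorem 2.** *Let $k_1<k_2$, $r>0$ and $\phi(y)=\max(k_1y,k_2y)$. There are $c>0$ and $n_0$, depending only on $R/r$, with the following property. For every $n\ge n_0$, some strictly proper $G$ of degree at most $n$ has margin $r$ and*
$$\gamma_\infty(T)\ge e^{c\sqrt n}/r.$$

The input will be a sum of tones, divided into $m$ groups of increasing frequency. The slowest group switches the slope of $\phi$ and so modulates all faster tones. A bank of resonators collects the sidebands into bursts. Inside a burst the same situation recurs with $m-1$ groups and at least twice the amplitude. The iteration is in the spirit of a Riesz product [11].

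*Proof.* Here $\psi(y)=\rho|y|$. Up to a scaling of the input by $-\rho$, the loop (1) is
$$y=L(d+|y|),\qquad L=-\rho H,\qquad\|L\|_{H_\infty}\le\rho.\tag{2}$$
We first solve an idealized version of (2) on a torus, and then realize it with a rational $L$.

*Step 1: the ideal filters.* Fix $\eta\in(0,\rho)$, smaller than an absolute constant determined in Step 2. Let $M=mN$, and split $\{1,\dots,M\}$ into consecutive blocks $B_1,\dots,B_m$ of size $N$. On the torus $\mathbb T^M$, with normalized integral $\mathbb E$, define
$$V_i=\sqrt{2/N}\sum_{b\in B_i}e^{j\theta_b},\qquad X_i=\operatorname{Re}V_i,\qquad W_i=\sum_{l\ge i}\eta^{l-i}V_l,\qquad\sigma_i=\operatorname{Re}W_i.$$
By the central limit theorem we can fix $N$, depending only on $\eta$, such that $\mathbb E|X_i|\ge3/4$, the set $\{|X_i|\le\sqrt\eta\}$ has measure at most $\sqrt\eta$, and
$$A:=\eta\big(1+\eta\sqrt{2N}/4\big)\ge2.$$

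Let $\mathbf e_a$ be the unit vectors of $\mathbb Z^M$. For $b\in B_i$ and $a$ in a later block, put
$$S_{ab}=\{\mathbf k\in\mathbb Z^M\mid\mathbf k-\mathbf e_a-\mathbf e_b\text{ vanishes on }B_i\cup\dots\cup B_m\}.$$
The sets $\pm S_{ab}$ and $\pm\{\mathbf e_a\}$ are pairwise disjoint, because $a$ and $b$ are the last two nonzero positions of any element of $S_{ab}$.

Let $\mathcal K_i$ be the Fourier multiplier that equals $\mu_{ia}$ on $S_{ab}$ and $\bar\mu_{ia}$ on $-S_{ab}$, for $b\in B_i$ and $a$ in a later block, and that vanishes elsewhere. The numbers $\mu_{ia}$ will satisfy $|\mu_{ia}|\le\eta$. Then $\mathcal L_i:=\sum_{l\ge i}\mathcal K_l$ is a real operator of norm at most $\eta$. It acts only on the variables in $B_i,\dots,B_m$, and $\mathcal L_m=0$.

We choose the $\mu_{ia}$ by downward induction on $i$, so that the unique $L_2$-solution of
$$y_i=\sigma_i+\mathcal L_i|y_i|\tag{3}$$
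satisfies $\|y_i\|_\infty\ge2^{m-i}$. This holds for $y_m=X_m$.

*Step 2: the induction.* Suppose that $\mathcal L_{i+1}$ has been chosen. Define
$$\sigma:=X_i+\eta\operatorname{Re}\big((1-j\eta V_i/4)W_{i+1}\big),$$
and let $y$ solve $y=\sigma+\mathcal L_{i+1}|y|$.

This equation can be solved separately for each value of $(\theta_b)_{b\in B_i}$, and the solution depends continuously on that value in $L_2$ of the remaining variables. When all these $\theta_b$ equal $\pi/2$, we have $V_i=j\sqrt{2N}$ and $\sigma=A\sigma_{i+1}$. By positive homogeneity the solution there is $Ay_{i+1}$. Balls of $L_\infty$ are closed in $L_2$, so
$$\|y\|_\infty\ge2\|y_{i+1}\|_\infty.$$
It remains to choose $\mathcal K_i$ with $\mathcal K_i|y|=\sigma-\sigma_i$, since then $y$ solves (3).

Fix $a\in B_l$ with $l>i$, and let $\alpha=\eta^{l-i}\sqrt{2/N}$. The function $\sigma-\sigma_i$ contains only modes of the form $\pm(\mathbf e_a+\mathbf e_b)$ with $b\in B_i$. For our fixed $a$, its coefficient at $\mathbf e_a+\mathbf e_b$ is independent of $b$ and has modulus $\eta\alpha/(4\sqrt{2N})$.

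By uniqueness, $y$ is symmetric in the variables of $B_i$. So the coefficient of $|y|$ at $\mathbf e_a+\mathbf e_b$ is also independent of $b$; call it $c_a$. The quotient of the two coefficients is an admissible $\mu_{ia}$ provided that
$$\sqrt{2N}\,|c_a|=\big|\mathbb E\big[|y|\,\bar V_ie^{-j\theta_a}\big]\big|\ge\alpha/4.\tag{4}$$

To prove (4), write $f^\sharp(\theta)=f(\theta+\pi\mathbf e_a)$ and $Jf=(f-f^\sharp)/2$. The orthogonal projection $J$ commutes with $\mathcal L_{i+1}$. Pointwise, $J|y|=q\,Jy$ for a function $q$ with $|q|\le1$. Since $\|J\sigma-\alpha\cos\theta_a\|\le\eta\alpha$, the equation for $y$ gives
$$\|Jy-\alpha\cos\theta_a\|\lesssim\eta\alpha.$$
The same equation gives $\|y-X_i\|\lesssim\eta$.

Wherever $y$ and $y^\sharp$ both have the sign of $X_i$, we may take $q=\operatorname{sign}X_i$. By Chebyshev's inequality at level $\sqrt\eta$ and the choice of $N$, the remaining set has measure $\lesssim\sqrt\eta$. Hence
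$$\big\|J|y|-\alpha\operatorname{sign}(X_i)\cos\theta_a\big\|\lesssim\eta^{1/4}\alpha.$$
The function $\bar V_ie^{-j\theta_a}$ is fixed by $J$ and has norm $\sqrt2$. The real part of the expectation in (4) is therefore $\frac\alpha2\mathbb E|X_i|+O(\eta^{1/4}\alpha)$. This is at least $\alpha/4$ for small $\eta$, which completes the induction.

*Step 3: the input.* Let $\Pi$ be the projection onto the modes $\pm\mathbf e_a$, $1\le a\le M$. Set $\mathcal L=\eta\Pi+\mathcal L_1$ and $d=\sigma_1/\eta-\Pi|y_1|$. Then
$$y_1=\mathcal L(d+|y_1|).$$
The function $d$ has at most $2M$ Fourier modes and $\|d\|\lesssim1/\eta$. Thus $\|d\|_\infty\lesssim\sqrt M/\eta$.

*Step 4: rational filters.* Let $\boldsymbol\nu=(\lambda,\lambda^2,\dots,\lambda^M)$. Define $L_\lambda$ as a sum of resonators
$$\frac{\mu\beta}{s+\beta-j\Omega}+\frac{\bar\mu\beta}{s+\beta+j\Omega}.$$
For each $S_{ab}$ with $b\in B_i$, include one with $\mu=\mu_{ia}$, $\Omega=\lambda^a+\lambda^b$ and $\beta=\lambda^{(i-1)N+1/2}$. For each $\mathbf e_a$, include one with $\mu=\eta$, $\Omega=\lambda^a$ and $\beta=\lambda^{1/2}$. Then $L_\lambda$ is stable and strictly proper, with degree at most $2M^2$.

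Let $\lambda\to\infty$. The distance between any two of the centers $\pm\Omega$, divided by the larger of their widths $\beta$, tends to infinity. So $\limsup\|L_\lambda\|_{H_\infty}\le\eta<\rho$.

For fixed $\mathbf k\ne0$ with last nonzero position $a$, the number $|\mathbf k\cdot\boldsymbol\nu|$ is of exact order $\lambda^a$. It follows that $L_\lambda(j\mathbf k\cdot\boldsymbol\nu)$ converges to the symbol of $\mathcal L$ at every $\mathbf k$. Viewed as multipliers on the torus, the $L_\lambda$ therefore converge strongly to $\mathcal L$. The solutions of $y^\lambda=L_\lambda(d+|y^\lambda|)$ on the torus satisfy
$$\|y^\lambda-y_1\|\le\varepsilon^{-1}\|(L_\lambda-\mathcal L)(d+|y_1|)\|\to0.$$
Fix $\lambda$ so large that $\|L_\lambda\|_{H_\infty}\le\rho$ and $\|y^\lambda\|_\infty\ge2^{m-2}$.

*Step 5: starting from rest.* Suppose that (2) with $L=L_\lambda$ has finite peak gain $\gamma$. For almost every $\theta$, the signal $t\mapsto y^\lambda(\theta+t\boldsymbol\nu)$ is the response of (2) to $d(\theta+t\boldsymbol\nu)$ from an initial state $z(\theta)$. This state is an exponentially weighted integral of translates of $d+|y^\lambda|$, so $z\in L_2(\mathbb T^M)$.

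By contraction, this response differs in $L_2(0,\infty)$ from the response from rest by at most a constant times $|z(\theta)|$. Consequently
$$\mathbb E\int_0^\infty\big(|y^\lambda(\theta+t\boldsymbol\nu)|-\gamma\|d\|_\infty\big)_+^2\,dt<\infty.$$
The expectation of the integrand does not depend on $t$, so it is zero. Hence
$$\gamma\ge\frac{\|y^\lambda\|_\infty}{\|d\|_\infty}\gtrsim\frac{\eta\,2^m}{\sqrt{mN}}.$$
Taking $m=\lfloor\sqrt{n/2}/N\rfloor$ proves the theorem. ∎

## 4. A Peak-Gain Circle Criterion

The resonators above are very lightly damped. Our main result shows that light damping is necessary for such behavior.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ be proper, of degree $n\ge1$, and have margin $r$. Let $\phi(0)=0$ and $\partial\phi\in[k_1,k_2]$. Then*
$$\gamma_\infty(T)\le\frac Cr\sqrt{1+\frac Rr}\;\sum_{i=1}^n\frac1{\sqrt{\zeta_i}},\tag{5}$$
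*where $\zeta_1,\dots,\zeta_n$ are the damping ratios of the poles of $G/(1+\kappa G)$.*

For real poles the bound is $C\sqrt{1+R/r}\;n/r$. By Proposition 1.a, the linear growth in $n$ cannot be improved.

The proof occupies Sections 4.1 and 4.2. It compares the trajectory with its own time shifts, which is where time invariance and the slope condition enter. This is the difference-quotient idea of elliptic regularity theory [12], and a differentiated form of it appears in [10]. Here the input has no smoothness. We compensate by examining the instant at which the energy stored by the difference is largest.

### 4.1 Energy in a Lossless Cascade

The first lemma is a case of Potapov's factorization [13]. Appendix A gives a short proof.

**Lemma 4.** *There are unit vectors $b_0,\dots,b_n\in\mathbb C^2$ such that, for the system started at rest and given by*
$$v_0=b_0f,\qquad\dot x_i=p_ix_i+\sqrt{2a_i}\,b_i^*v_{i-1},\qquad v_i=v_{i-1}-\sqrt{2a_i}\,b_ix_i,\tag{6}$$
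*the first component of $v_n$ is $Hf$. Moreover, $\frac d{dt}|x_i|^2=|v_{i-1}|^2-|v_i|^2$.*

In what follows, inputs $f$ of (6) are locally square integrable and vanish for negative times.

**Lemma 5.** *Let $0\le l\le n$, and suppose that $|f|\le\delta+\rho|v_l|$ almost everywhere on $(-\infty,t_0]$. Let $E$ be the maximum of $|(x_1,\dots,x_l)|$ on $(-\infty,t_0]$, attained at $t_*$. Then, for all $\ell>0$,*
$$\frac1\ell\int_{t_*-\ell}^{t_*}|f|^2\le\frac{\delta^2}{\varepsilon^2},\qquad\frac1\ell\int_{t_0-\ell}^{t_0}|v_l|^2\le\frac{\delta^2}{\varepsilon^2}+\frac{E^2}{\varepsilon\ell}.\tag{7}$$

*Proof.* By convexity, $|f|^2\le\delta^2/\varepsilon+\rho|v_l|^2$. Hence$$\frac d{dt}|(x_1,\dots,x_l)|^2=|f|^2-|v_l|^2\le\delta^2/\varepsilon-\varepsilon|v_l|^2.$$
Integrating over $[t_0-\ell,t_0]$ gives the second inequality. Over $[t_*-\ell,t_*]$ the left side has a nonnegative integral, so the mean of $|v_l|^2$ is at most $\delta^2/\varepsilon^2$. The mean of $|f|^2$ is then at most $\delta^2/\varepsilon+\rho\delta^2/\varepsilon^2=\delta^2/\varepsilon^2$. ∎

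We measure the dynamics present at time scale $h$ by
$$w(h):=\sum_{i=1}^n\zeta_i^{-1/2}\langle|p_i|h\rangle^{1/4},\qquad\Lambda:=\sum_{i=1}^n\zeta_i^{-1/2}.$$
Directly from the definition, $\sqrt h\,w(h)$ is increasing, and
$$w(h')\le\langle h'/h\rangle^{-1/4}w(h),\qquad\sum_{h\in2^{\mathbb Z}}w(h)\lesssim\Lambda.\tag{8}$$

The next estimate is purely linear and is proved in Appendix B.

**Lemma 6.** *Fix $h>0$. Let $x^{\rm fast}$ collect the states of (6) with $|p_i|>1/h$, and let $x^{\rm slow}$ collect the others. If $\int_{t_*-\ell}^{t_*}|f|^2\le\ell$ for all $\ell>0$, then*
$$|x^{\rm fast}(t_*)|+|\Delta_hx^{\rm slow}(t_*)|\lesssim\sqrt h\,w(h).$$

### 4.2 Proof of Theorem 3

We work with (1). Rescaling the signals preserves the Lipschitz constant of $\psi$, so we may assume $\|d\|_\infty\le1$. We must show that $|y(t_0)|\lesssim\Lambda\varepsilon^{-3/2}$ for almost every $t_0$.

Let $x$ and $v_i$ be the signals of (6) with input $u$. By time invariance, the input $\Delta_hu$ produces $\Delta_hx$ and $\Delta_hv_i$. The slope condition gives
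$$|\Delta_hu|\le2+\rho|\Delta_hy|\le2+\rho|\Delta_hv_n|.\tag{9}$$

*Step 1: a modulus of continuity for the state.* Let $E(h):=\max_{t\le t_0}|\Delta_hx(t)|$. We claim that
$$E(h)\lesssim\sqrt h\,w(h)/\varepsilon.\tag{10}$$

Let the maximum be attained at $t_*$. By (9) and Lemma 5, the input $\frac\varepsilon2\Delta_hu$ satisfies the hypothesis of Lemma 6. Therefore
$$|\Delta_hx^{\rm fast}(t_*)|+|\Delta_h^2x^{\rm slow}(t_*)|\lesssim\sqrt h\,w(h)/\varepsilon.$$
Since $\Delta_{2h}=2\Delta_h-\Delta_h^2$, there is an absolute constant $C_1$ such that
$$E(2h)\ge|\Delta_{2h}x^{\rm slow}(t_*)|\ge2E(h)-C_1\sqrt h\,w(h)/\varepsilon.$$

We iterate this inequality, as in the proof of Marchaud's inequality [14]. The function $E$ is bounded by $2\max_{t\le t_0}|x(t)|$, so $2^{-k}E(2^kh)\to0$. With (8) we obtain
$$E(h)\lesssim\frac1\varepsilon\sum_{k\ge0}2^{-k}\sqrt{2^kh}\;w(2^kh)\le\frac{\sqrt h\,w(h)}\varepsilon\sum_{k\ge0}2^{-k/4}.$$
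This proves (10).

*Step 2: adjacent time scales.* Following Campanato's method [12], we compare the averages
$$\bar y(\ell):=\frac1\ell\int_{t_0-\ell}^{t_0}y,\qquad\ell\in2^{\mathbb Z}.$$
The difference $\bar y(\ell)-\bar y(2\ell)$ is half the mean of $\Delta_\ell y$ over $[t_0-\ell,t_0]$. By (7), (9) and (10),
$$|\bar y(\ell)-\bar y(2\ell)|\lesssim\varepsilon^{-1}+\varepsilon^{-3/2}w(\ell).\tag{11}$$
The first term cannot be summed over all scales. Long ranges without dynamics must therefore be crossed in a single step.

*Step 3: ranges without dynamics.* Call $\ell\in2^{\mathbb Z}$ *quiet* if $w(\ell)\le\sqrt\varepsilon/2$. Suppose that all dyadic scales from $\ell_1$ to $\ell_2>\ell_1$ are quiet. We claim that
$$|\bar y(\ell_1)-\bar y(\ell_2)|\lesssim1/\varepsilon.\tag{12}$$

No $1/|p_i|$ lies in $[\ell_1,\ell_2]$, for otherwise $w\ge2^{-1/8}$ at one of these scales. So there is an $l$ such that $|p_i|>1/\ell_1$ for $i\le l$, and $|p_i|<1/\ell_2$ for $i>l$. In particular,
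$$\sum_{i>l}\sqrt{a_i}\le w(\ell_2)/\sqrt{\ell_2}.$$
For $0<h\le\ell_2$ and $t\le t_0$, equations (6) and (10) now give
$$|\Delta_h(v_n-v_l)|\le E(h)\sum_{i>l}\sqrt{2a_i}\lesssim\frac{w(\ell_2)^2}\varepsilon\lesssim1.\tag{13}$$

By (9) and (13), $|\Delta_hu|\le\delta+\rho|\Delta_hv_l|$ with $\delta\lesssim1$. Apply Lemma 5 to the first $l$ sections, and then Lemma 6 at scale $\ell_1$. This yields
$$\max_{t\le t_0}|\Delta_h(x_1,\dots,x_l)|\lesssim\sqrt{\ell_1}\,w(\ell_1)/\varepsilon\le\sqrt{\ell_1/\varepsilon}.$$
By the second inequality in (7), the mean of $|\Delta_hv_l|^2$ over $[t_0-\ell_1,t_0]$ is $\lesssim\varepsilon^{-2}$. By (13), the same holds for $|\Delta_hy|^2$.

Finally, $\bar y(\ell_1)-\bar y(\ell_2)$ is the average, over $h=0,\ell_1,\dots,\ell_2-\ell_1$, of the means of $\Delta_hy$ on that interval. This proves (12).

*Step 4: summation.* We have $\bar y(\ell)\to0$ as $\ell\to\infty$. For almost every $t_0$, also $\bar y(\ell)\to y(t_0)$ as $\ell\to0$. We telescope between these limits.

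If $\ell$ or $2\ell$ is not quiet, then $w(\ell)\gtrsim\sqrt\varepsilon$, so the right side of (11) is $\lesssim\varepsilon^{-3/2}w(\ell)$. By (8), such steps contribute $\lesssim\Lambda\varepsilon^{-3/2}$ in total.

Again by (8), there are $\lesssim\Lambda/\sqrt\varepsilon$ scales that are not quiet. Since $\Lambda\ge1$, the number of maximal runs of quiet scales obeys the same bound. Each run contributes $\lesssim1/\varepsilon$ by (12).

Hence $|y(t_0)|\lesssim\Lambda\varepsilon^{-3/2}$. Multiplying by $\varepsilon/r$ and using $1/\varepsilon=1+R/r$ gives (5). ∎

### 4.3 Local Slope Conditions

A peak bound allows the circle criterion to be used when the slope condition holds only on an operating range.

**Corollary 7.** *Let $G$ be strictly proper with margin $r$. Let $\phi$ be locally Lipschitz, with $\phi(0)=0$ and slopes in $[k_1,k_2]$ on $[-A,A]$. Denote the right side of (5) by $\Gamma$. If $\Gamma\|d\|_\infty\le A$, then the response exists for all time and $\|y\|_\infty\le\Gamma\|d\|_\infty$. If also $d\in L_2$, then $\|y\|\le\|d\|/r$.*

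*Proof.* Continue $\phi$ from $[-A,A]$ to $\mathbb R$ with slope $\kappa$. The modified loop satisfies both bounds, by Theorem 3 and Section 2.3. Its output stays in $[-A,A]$, so it is also the unique response of the original loop. ∎

## 5. Example

The PD-controlled Duffing oscillator of [5] is a Lur'e system with $\phi(y)=y^3$ and
$$G(s)^{-1}=s^2+0.3s+4+\frac{500s}{s+100}.$$
On $[-A,A]$ the slopes of $\phi$ lie in $[0,3A^2]$, so $\kappa=R=3A^2/2$. Suppose that $\kappa\le1$. The poles of $\tilde G$ are the roots of
$$s^3+100.3s^2+(534+\kappa)s+100(4+\kappa).$$
This polynomial has alternating signs at $0$, $-2$, $-10$ and $-\infty$. All three poles are therefore real and negative, and $\Lambda=3$.

Next,
$$G(j\omega)^{-1}+\kappa=4+\kappa-\alpha\omega^2+j\beta\omega,$$
where $\alpha=1-500/(10^4+\omega^2)$ and $\beta=0.3+5\cdot10^4/(10^4+\omega^2)$. Considering $|\omega|\le10$ and $|\omega|\ge10$ separately gives $\alpha^2\omega^2+\beta^2\ge25\ge2\alpha(4+\kappa)$. Hence $|G(j\omega)^{-1}+\kappa|\ge4+\kappa$, and $G$ has margin $4$.

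Corollary 7 thus bounds the peak ratio, for sufficiently small disturbances, by an absolute multiple of $1/r=1/4$. The spread of the poles, about two decades, plays no role. We have not optimized $C$, so this explains the scaling seen in [5] without improving its numerical value.

## 6. Conclusion

The distance in the generalized circle criterion controls the peak gain of a slope-restricted, time-invariant Lur'e system once damping is taken into account. For fixed $R/r$ and damping ratios bounded below, the worst case is of order $n/r$, as it is for LTI systems. Without the damping condition it is at least $e^{c\sqrt n}/r$. With only a sector condition it is at least exponential in $n$.

We do not know whether the factor $\sqrt{1+R/r}$ in (5) can be removed, whether the exponent of $\zeta_i$ is optimal, or whether $\sqrt n$ in Theorem 2 can be increased.

## Appendix A. The Lossless Cascade

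*Proof of Lemma 4.* Write $H=Q_1/P$ with $P(s)=\prod_i(s-p_i)$. By spectral factorization, there is a polynomial $Q_2$ of degree at most $n$ such that $Q=(Q_1,Q_2)^\top$ satisfies $|Q|=|P|$ on $j\mathbb R$. This extends to the polynomial identity
$$Q(-\bar s)^*Q(s)=\overline{P(-\bar s)}\,P(s).$$
In particular, $Q(p_n)\perp Q(-\bar p_n)$. We can therefore choose a unit vector $b_n\in\mathbb C^2$ with $Q(p_n)\in\mathbb Cb_n$ and $b_n^*Q(-\bar p_n)=0$.

The matrix
$$\Theta_n(s):=I-\frac{2a_nb_nb_n^*}{s-p_n}=(I-b_nb_n^*)+\frac{s+\bar p_n}{s-p_n}\,b_nb_n^*$$
is unitary on $j\mathbb R$. Moreover,
$$\frac{\Theta_n^{-1}Q}{s-p_n}=\frac{(I-b_nb_n^*)Q}{s-p_n}+\frac{b_nb_n^*Q}{s+\bar p_n}$$
is a polynomial of degree at most $n-1$. On $j\mathbb R$ its norm equals the modulus of $P/(s-p_n)$.

By induction, $Q/P=\Theta_n\cdots\Theta_1b_0$ for a unit vector $b_0$. The system (6) realizes this product. The energy identity follows by expanding $|v_i|^2$. ∎

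## Appendix B. Inputs with Bounded Averages

*Proof of Lemma 6.* Put $f_*(t)=f(t_*-t)$ for $t\ge0$. The hypothesis implies $\int_0^\infty|f_*|^2q\le\int_0^\infty q$ for every nonnegative decreasing function $q$. Apply the Cauchy–Schwarz inequality with the weight $q=\tau/(\tau^2+t^2)$, and optimize over $\tau$. This gives an inequality of Carlson–Beurling type [15]:
$$\Big|\int_0^\infty Ff_*\Big|^2\le\pi\|F\|\,\|tF\|\lesssim\|\hat F\|\,\|\hat F'\|\tag{14}$$
for any $F$ with $F,tF\in L_2(\mathbb R)$.

Let $g=(g_1,\dots,g_n)$ be the impulse response from $f$ to $x$. The energy identity gives $|x(t)|\le\|f\|$ for all $f\in L_2$, so
$$\|\xi^*g\|\le1\quad\text{for every unit vector }\xi.\tag{15}$$

Set $m_i(\omega)=2a_i/|j\omega-p_i|^2$. We have
$$\hat g_i=\frac{\sqrt{2a_i}\,b_i^*\Theta_{i-1}\cdots\Theta_1b_0}{j\omega-p_i},$$
and the derivative of $\Theta_l(j\omega)$ has norm $m_l$. Hence $|\hat g_i|^2\le m_i$ and
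$$|\hat g_i'|\le\sqrt{m_i}\,\Big(\sum_{l<i}m_l+\frac1{|j\omega-p_i|}\Big).$$
Consequently, for every $l$,
$$\sum_{i\le l}|\hat g_i'|^2\le2\Big(\sum_{i\le l}m_i\Big)^3+2\sum_{i\le l}\frac{m_i}{|j\omega-p_i|^2}.\tag{16}$$
Direct integration gives
$$\int_{\mathbb R}m_i=2\pi,\qquad\int_{\mathbb R}\Big(m_i^3+\frac{m_i}{|j\omega-p_i|^2}\Big)\lesssim a_i^{-2}.\tag{17}$$

*The fast states.* These form an initial segment $x_1,\dots,x_l$. By (16), (17) and the triangle inequality in $L_3$,
$$\|(\hat g^{\rm fast})'\|^2\lesssim\Big(\sum_{i\le l}a_i^{-2/3}\Big)^3\le\Big(\sum_{i\le l}a_i^{-1/2}\Big)^4.$$
Apply (14) and (15) to $F=\xi^*g^{\rm fast}$, and maximize over unit vectors $\xi$. This yields
$$|x^{\rm fast}(t_*)|\lesssim\sum_{i\le l}a_i^{-1/2}=\sqrt h\sum_{i\le l}\zeta_i^{-1/2}(|p_i|h)^{-1/2}\le\sqrt h\,w(h).$$

*Estimates on frequency bands.* For $\nu\in2^{\mathbb Z}$, let $\Omega_\nu=\{\nu/2\le|\omega|\le2\nu\}$, and let $\|\cdot\|_\nu$ be the norm of $L_2(\Omega_\nu)$. Put $\tau_i=\zeta_i^{-1/2}\langle|p_i|/\nu\rangle^{1/4}$, so that $\sum_i\tau_i=w(1/\nu)$. Then
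$$\int_{\Omega_\nu}\Big(m_i+\nu^2m_i^3+\frac{\nu^2m_i}{|j\omega-p_i|^2}\Big)\lesssim\tau_i^4.$$
If $\nu/4\le|p_i|\le4\nu$, this follows from (17). Otherwise it follows from $|j\omega-p_i|\gtrsim\max(\nu,|p_i|)$ and $m_i\lesssim\langle|p_i|/\nu\rangle/\nu$ on $\Omega_\nu$.

Using (16) as before, we obtain
$$\|\hat g\|_\nu+\nu\|\hat g'\|_\nu\lesssim w(1/\nu)^2.\tag{18}$$
For $\nu>1/h$, summing only over the slow poles also gives
$$\|\hat g^{\rm slow}\|_\nu\lesssim\Big(\sum_{i>l}\tau_i\Big)^2\le(\nu h)^{-1/2}w(h)^2.\tag{19}$$

*The slow states.* Fix a Lipschitz function $\chi$ supported in $\Omega_1$, with $0\le\chi\le1$ and $\sum_\nu\chi(\omega/\nu)=1$ for $\omega\ne0$. For a unit vector $\xi$, define
$$\hat F_\nu(\omega)=\chi(\omega/\nu)\,(1-e^{-j\omega h})\,\xi^*\hat g^{\rm slow}(\omega).$$
Since $f_*\in L_2$, we have $\xi^*\Delta_hx^{\rm slow}(t_*)=\sum_\nu\int_0^\infty F_\nu f_*$.

If $\nu\le1/h$, then (15), (18) and (8) give
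$$\|\hat F_\nu\|\lesssim\nu h,\qquad\|\hat F_\nu'\|\lesssim h\,w(1/\nu)^2\le h(\nu h)^{-1/2}w(h)^2.$$
If $\nu>1/h$, the same estimates together with (19) give
$$\|\hat F_\nu\|\lesssim1,\qquad\|\hat F_\nu'\|\lesssim h\|\hat g^{\rm slow}\|_\nu+\|\hat g'\|_\nu\lesssim h(\nu h)^{-1/2}w(h)^2.$$
In both cases, (14) bounds the term with index $\nu$ by a constant times $\langle\nu h\rangle^{1/4}\sqrt h\,w(h)$. Summing over $\nu\in2^{\mathbb Z}$ and maximizing over $\xi$ completes the proof. ∎
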